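\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xt}{\bar x^{\top}}
\newcommand{\Xt}{\bar X^{\top}}

\title[Inequality curves with an unspecified income level]{Minimax estimation of conditional inequality curves and measures with an unspecified income level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conditional inequality curves are studied in a model of quantile ratio regression in which the logarithms of the quantile ratios are linear in $d$ covariates, while the level of income is an unknown function of smoothness $s$. The conditional quantile function has smoothness $r\geq1$ in the quantile order. It is proved that the minimax rate for the curves is $n^{-\kappa+o(1)}$, where
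\[
\kappa=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{rs}{d+s\min(2,2r-1)}\Big\}.
\]
The density of the covariates is assumed known only when $s\leq d/4$. For $r\geq3/2$ the rate is attained by a corrected quantile regression of residuals, and the inequality measures obey the same formula with $r+1$ in place of $r$. For $r<3/2$ a second estimator is proposed, which uses the irregularities of the unknown distribution to locate the level. In particular, the exponent $1/2$ is attainable for $s\geq d$ without any smoothness of the conditional density, and for no smaller $s$. The lower bounds hold even if inequality does not depend on the covariates.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When incomes are compared across the values of a continuous covariate, for example years of experience, two things change at once: the general level of pay and the way in which it is shared. Inequality concerns only the second. It is therefore natural to ask how accurately inequality can be estimated when no model is assumed for the level.

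Let $Y$ be a positive random variable, let $X$ be a vector of covariates, and let $Q_x$ be the quantile function of $Y|X=x$. The curves of Prendergast and Staudte \cite{PS}, applied to $Q_x$, are
\[
qZ(p;Q_x)=1-\frac{Q_x(\frac p2)}{Q_x(\frac{1+p}2)},\qquad
qD(p;Q_x)=1-\frac{Q_x(\frac p2)}{Q_x(1-\frac p2)} .
\]
These conditional curves and the areas under them were introduced by Jokiel-Rokita, Pi\k{a}tek and Topolnicki \cite{JPT}. As in their consistency theorem, we fix $\eta\in(0,1/4)$, consider the curves on $[2\eta,1-2\eta]$, and call the integrals over this interval the \emph{inequality measures}.

The estimators of \cite{JPT} rest on a linear quantile regression for a known transformation of $Y$, so they require a correct model for the level. The quantile ratio regression of Farcomeni and Geraci \cite{FG} models only the ratio of two quantiles, that is, one point of a curve. Its extension to entire curves and measures is proposed in \cite{JPT} as future work. We study the extension
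\begin{equation}\label{e:model}
\log Q_x(p)=m(x)+\xt\beta(p),\qquad x\in[0,1]^d,\quad p\in(0,1),
\end{equation}
where $\bar x=(1,x_1,\ldots,x_d)^\top$ and both $m$ and $\beta$ are unknown. The level $m$ cancels from the curves. For example,
\begin{equation}\label{e:qZ}
qZ(p;Q_x)=1-\exp\big\{\xt\big[\beta(\tfrac p2)-\beta(\tfrac{1+p}2)\big]\big\}.
\end{equation}

Two lines of earlier work are close to this problem. The first concerns the error distribution in nonparametric regression \cite{AVK,MSW,NVK}. It gives sufficient conditions for $\sqrt n$-consistency in location and location-scale models. For instance, \cite{MSW} assumes a H\"older error density and a regression function of smoothness $s>3d/2$. The second concerns the estimation of a variance when the mean is rough \cite{WBCL,Robins,Shen}, where the threshold $s=d/4$ and the rate $n^{-4s/(4s+d)}$ appear. A quantile, unlike a variance, is sensitive to fine details of the distribution, which errors in the estimated level blur. To the best of our knowledge, the resulting minimax rate has not been found, even when the slopes in \eqref{e:model} vanish.

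In this paper we find the minimax exponent for the curves in every dimension, for every smoothness $s>0$ of $m$ and every smoothness $r\geq1$ of $\beta$. One might expect that, if the conditional density is only bounded above and below ($r=1$), a ratio of quantiles cannot be estimated faster than the level, that is, at the rate $n^{-s/(2s+d)}$. This is not so. The rate is $n^{-1/2}+n^{-s/(s+d)}$, up to a factor $n^{o(1)}$. The second term is known from boundary estimation \cite{KT}, where the density has a jump. Here no jump is assumed. Any detail of the distribution that is large enough to matter can itself be used to locate the level.

Section \ref{sec:est} describes two estimators. Section \ref{sec:prop} states their rates and the lower bounds, and Section \ref{sec:concl} lists the questions that remain open. All proofs are given in the Appendix.

\section{Estimation of inequality curves and measures when the level is unknown}\label{sec:est}

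We observe $n$ independent copies of $(X,Z)$, where $Z=\log Y$. Under \eqref{e:model},
\[
Z=m(X)+\varepsilon,\qquad \varepsilon=\Xt\beta(U),
\]
with $U$ uniform on $(0,1)$ and independent of $X$. Let $F_x$ be the cumulative distribution function (cdf) of $\varepsilon|X=x$. For $t>0$, the norm of $C^t$ controls the derivatives of order at most $\lceil t\rceil-1$ and the H\"older seminorm, of order $t-\lceil t\rceil+1$, of the highest ones. Thus $C^1$ consists of Lipschitz functions. Given $s>0$, $r\geq1$ and $L$, denote by $\mathcal P$ the class of laws satisfying \eqref{e:model} and the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item $X$ has a density $\pi$ on $[0,1]^d$ with $\pi\geq1/L$ and $\|\pi\|_{C^1}\leq L$.
\item $\|m\|_{C^s}\leq L$, $\int_0^1\beta=0$ and $\int_0^1\exp(|\beta|/L)\leq L$.
\item $\xt[\beta(v)-\beta(u)]\geq(v-u)/L$ for all $x$ and $u<v$, and $\|\beta\|_{C^r(T_0)}\leq L$, where $T_0=[\eta/2,1-\eta/2]$.
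\end{enumerate}
The centring in (A2) is a normalisation. The moment condition concerns $\log Y$, so $Y$ may have infinite mean. We write
\[
\ell=\log n,\qquad \delta_n=(\ell/n)^{s/(2s+d)},\qquad \gamma_n=n^{-1/2}+n^{-4s/(4s+d)},
\]
and $\rho_j=\gamma_n+\delta_n^{r+j}$ for $j=0,1$. The index $j=0$ refers to curves and $j=1$ to measures. Let $T\supset[\eta,1-\eta]$ be a closed interval in the interior of $T_0$.

The sample is split into a fixed number of equal parts. Every estimation step uses new parts, and $P_n$ denotes the empirical measure of the part in use. Each method has a small tuning constant $\zeta>0$. An estimator is set to zero if its definition fails.

\subsection{Residual correction (RC)}

Let $\hat m$ be the least squares fit by polynomials of degree $\lceil s\rceil$ on a partition into cubes of side of order $\delta_n^{1/s}$. Put
\[
e=m-\hat m,\qquad R=Z-\hat m(X)=\varepsilon+e(X).
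\]
We remove the effect of $e$ on the distribution of $R$ by a Taylor expansion. Corrections of this type are used for noisy draws in panel data \cite{JW}.

\emph{Moments of $e$.} We first estimate $\mu_i(w)=\int we^i\pi$ for $i=1,2,3$, using devices from the estimation of quadratic and cubic functionals \cite{KP,Robins,NR}. Let $\hat e_k=\hat m_k-\hat m$, where $\hat m_1,\hat m_2,\hat m_3$ are independent piecewise polynomial estimators of degree $\lceil s\rceil$ on cubes of side $h$. Define $\hat\mu_1(w)=P_n(wR)$ and
\begin{align*}
\hat\mu_2(w)&=P_n[wR(\hat e_1+\hat e_2)]-P^*(w\hat e_1\hat e_2),\\
\hat\mu_3(w)&=P_n[wR(\hat e_1\hat e_2+\hat e_1\hat e_3+\hat e_2\hat e_3)]-2P^*(w\hat e_1\hat e_2\hat e_3).
\end{align*}
If $s>d/4$, the $\hat m_k$ are least squares fits, $h\asymp(\ell^2/n)^{1/d}$ and $P^*=P_n$. If $s\leq d/4$, the density $\pi$ is taken as known and $P^*$ is the integral against it. In that case $\hat m_k(x)=P_n[\mathcal K_h(x,X)Z/\pi(X)]$, where $\mathcal K_h$ is the kernel of the $L^2(dx)$ projection onto the piecewise polynomials. We then take $h\asymp h_2=n^{-2/(4s+d)}$ in $\hat\mu_2$ and $h\asymp h_3=(h_2n^{-1/d})^{1/2}$ in $\hat\mu_3$.

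\emph{Corrected moment functions.} For $j=0,1$ put
\[
r_j=\min(r+j,4),\qquad k_j=\lceil r_j\rceil-1,\qquad \lambda_j=\max(\delta_n,\gamma_n^{1/r_j}).
\]
Since $\delta_n^4=o(\gamma_n)$, we have $\lambda_j^{r_j}\asymp\rho_j$. Let $\mathcal V$ be the space of piecewise polynomials of degree $\lceil1/\zeta\rceil$ on cubes of side of order $n^{-\zeta}$. Starting from $c_0=1$, define $c_l\in\mathcal V$ for $1\leq l\leq k_j$ by
\begin{equation}\label{e:c}
P_n(wc_l)=-\sum_{i=1}^l\frac{(-1)^i}{i!}\hat\mu_i(wc_{l-i})\qquad\text{for all }w\in\mathcal V,
\end{equation}
using new data for each $l$. Let $K$ be a smooth kernel on $[-1,1]$ whose moments of orders $1,2,3$ vanish. Let $J_0(t)=\mathbf 1(t\geq0)$ and $J_1(t)=\max(t,0)$, and let $\tilde J_j$ be the convolution of $J_j$ with $K(\cdot/\lambda_j)/\lambda_j$. For $b\in\R^{d+1}$ we estimate $M_j(b)=\E[\bar XJ_j(\Xt b-\varepsilon)]$ by
\begin{equation}\label{e:M}
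\hat M_j(b)=P_n\Big[\bar X\sum_{l=0}^{k_j}c_l(X)\tilde J_j^{(l)}(\Xt b-R)\Big].
\end{equation}

\emph{The estimator.} For $p\in T$ let $\hat\beta(p)$ minimise $|\hat M_0(b)-pP_n\bar X|$ to within $1/n$. The integral $\Gamma(p)=\int_0^p\beta$ is estimated by
\[
\hat\Gamma(p)=p\hat\beta(p)-(P_n\bar X\Xt)^{-1}\hat M_1(\hat\beta(p)).
\]
Call a function $b\colon T\to\R^{d+1}$ \emph{noncrossing} if $\xt b(\cdot)$ is nondecreasing for every $x\in[0,1]^d$. In the spirit of \cite{BR}, let $\hat\beta^{RC}$ minimise, to within $1$,
\begin{equation}\label{e:RC}
\rho_0^{-1}\sup_{p\in T}|b(p)-\hat\beta(p)|+\rho_1^{-1}\sup_{p\in T}\Big|\int_\eta^pb-\hat\Gamma(p)+\hat\Gamma(\eta)\Big|
\end{equation}
over noncrossing functions. The curves and measures are estimated by plugging in $\hat\beta^{RC}$.

\subsection{Slab alignment (SA)}

This method is intended for $1\leq r<3/2$. We may assume $s\leq d$, replacing $s$ by $d$ and enlarging $L$ otherwise. A \emph{slab} is a set
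\[
S=\{(x,z)\colon x\in D,\ \wp_1(x)<z\leq\wp_2(x)\},
\]
where $D$ is a cube with sides parallel to the axes, and $\wp_1,\wp_2$ are polynomials of degree at most $\lceil s\rceil$ or are infinite. Put $H=n^{-\zeta}$ and $\nu=\ell(nH^d)^{-1/2}$.

One round takes an estimator $\beta^\circ$ with a deterministic error bound $A$ on an interval $T''$. It returns an estimator on a closed interval $T'$ in the interior of $T''$. Draw a point $x_0$ uniformly from a fixed closed cube in $(0,1)^d$, and let $B$ be the cube of side $H$ centred at $x_0$.
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Choose any law $\tilde P\in\mathcal P$, with parameters $(\tilde\pi,\tilde m,\tilde\beta)$, such that $\sup_{T''}|\tilde\beta-\beta^\circ|\leq2A$, $\|\tilde m-\hat m\|_\infty\leq\ell\delta_n$, the mean of $Z_i-\tilde m(X_i)$ over $X_i\in B$ lies in $[-\nu,\nu]$, and
\begin{equation}\label{e:slab}
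|P_n(S)-\tilde P(S)|\leq\ell\sqrt{P_n(S)/n}+\ell^2/n\qquad\text{for every slab }S.
\end{equation}
\item Regress $Z-\tilde m(X)$ on the polynomials of degree $\lceil1/\zeta\rceil$ on $B$. Add the least squares fit to $\tilde m$ and call the sum $\check m$.
\item For $p\in T'$ let $\hat g(p)$ be the empirical $p$-quantile of the numbers
\[
Z_i-\check m(X_i)-(\bar X_i-\bar x_0)^\top\beta^\circ(p),\qquad X_i\in B.
\]
\end{enumerate}
Fitting a model through multiscale constraints, as in Step 1, is an idea of Davies and Kovac \cite{DK}.

The function $\hat g$ estimates $\bar x_0^\top\beta$. We carry out the three steps for $d+1$ points $x_0$, drawn from small fixed cubes around the vertices of a simplex, and solve the resulting linear system for $\beta$. The error bound passed to the next round is
\begin{equation}\label{e:A}
A'=H^{1/2}A+H^{-d-1}b_n,\qquad b_n=n^{-rs/(d+(2r-1)s)}\geq n^{-1/2}.
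\end{equation}
We start from $\beta^\circ=\hat\beta$ and $A=\ell\delta_n$, and perform $\lceil1/\zeta\rceil$ rounds on nested intervals ending with $[\eta,1-\eta]$. The estimator $\hat\beta^{SA}$ is a noncrossing function closest to the result in the supremum norm, to within $1/n$. Since $k_0\leq1$, this method never uses $\pi$.

\section{Properties of the estimators and minimax rates}\label{sec:prop}

For $j=0,1$ define
\[
\kappa_j=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{(r+j)s}{d+s\min(2,2r-1)}\Big\}.
\]
In the first theorem the bounds are uniform over $\mathcal P$, over $x\in[0,1]^d$ and, for the curves, over $p\in[2\eta,1-2\eta]$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) and let $\zeta>0$ be sufficiently small.
\begin{enumerate}[label=(\roman*)]
\item Let $s>d/4$, or let $\pi$ be known. Then $\sup_T|\hat\beta^{RC}-\beta|=O_P(\rho_0)$. The plug-in estimators of the curves $qZ$ and $qD$ have error $O_P(\rho_0)$, and those of the two measures have error $O_P(\rho_1)$.
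\item Let $1\leq r<3/2$. Then
\[
\sup_{[\eta,1-\eta]}|\hat\beta^{SA}-\beta|=O_P\big(n^{-\kappa_0+(d+1)\zeta}\big),
\]
and the same bound holds for the plug-in estimators of both curves.
\end{enumerate}
\end{theorem}

Let $\mathcal P_0\subset\mathcal P$ consist of the laws with $\pi=1$ and $\beta_1=\cdots=\beta_d=0$.

\begin{theorem}\label{thm:lower}
Let $L$ be sufficiently large. Let $I_0(P)$ be the value of either curve at a fixed $p\in[2\eta,1-2\eta]$, and let $I_1(P)$ be either measure. There is a constant $C$ such that, for $j=0,1$,
\[
\liminf_{n\to\infty}\ \inf_{\hat I}\ \sup_{P\in\mathcal P_0}P\big(|\hat I-I_j(P)|\geq n^{-\kappa_j}(\log n)^{-C}\big)\geq\tfrac12 .
\]
The infimum is over all estimators, including randomised ones.
\end{theorem}

The \emph{minimax exponent} is the supremum of the numbers $\kappa$ for which some estimator has error $O_P(n^{-\kappa})$ uniformly over $\mathcal P$. The two theorems give the following result.

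\begin{corollary}
Let $s>d/4$, or let $\pi$ be known.
\begin{enumerate}[label=(\roman*)]
\item The minimax exponent for the conditional inequality curves is $\kappa_0$. It equals $1/2$ if and only if
\[
s\geq\begin{cases}d,&1\leq r\leq3/2,\\ d/(2r-2),&3/2\leq r\leq3,\\ d/4,&r\geq3.\end{cases}
\]
\item If $r\geq3/2$, the minimax exponent for the conditional inequality measures is $\kappa_1$. It equals $1/2$ if and only if $s\geq\max\{d/(2r),d/4\}$.
\item If $s>d/4$ and $2(r+j-1)s>d$, the RC estimators of the curves ($j=0$) and of the measures ($j=1$) have error $O_P(n^{-1/2})$, with no logarithmic factor.
\end{enumerate}
\end{corollary}

\begin{remark}
The third term of $\kappa_0$ can be explained as follows. A detail of $F_x$ of width $w$ has height at most $w^r$. A cube on which $m$ is within $w$ of a polynomial contains about $N=nw^{d/s}$ observations. Least squares locates the level there to within $w$ if $Nw^2\gg1$. The detail itself is visible there if $Nw^{2r-1}\gg1$. It is lost only when both conditions fail, and for $r<3/2$ the second condition is the weaker one.
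\end{remark}

\begin{remark}
In $\mathcal P_0$ all quantile ratios are constant in $x$. Hence Theorem \ref{thm:lower} applies to the model of \cite{FG} with an intercept, for any link. The theorems also show that $\kappa_0$ is the minimax exponent for the error quantile function on $[\eta,1-\eta]$ in the classical regression model $\mathcal P_0$.
\end{remark}

\section{Conclusions and open questions}\label{sec:concl}

Conditional inequality can be estimated much more accurately than the conditional quantiles from which it is built. For smooth income distributions, a level of smoothness above $d/4$ costs nothing in rate. Without smoothness of the density, the threshold for the exponent $1/2$ is $d$.

Several questions remain open. The upper and lower bounds differ by logarithmic factors for $r\geq3/2$ and by an arbitrarily small power of $n$ for $r<3/2$. For the measures, the exponents do not match when $r<3/2$ and $s<d/(2r)$. For $s\leq d/4$ the RC method uses the density of the covariates. Both methods use $s$ and $r$, and neither gives confidence bands. Step 1 of the SA method is a search over an infinite-dimensional class, for which we have no efficient algorithm.

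\section{Appendix}

The constants in $\lesssim$ and $O(\cdot)$ depend only on $d,s,r,L,\eta$ and on the fixed choices in Section \ref{sec:est}. The abbreviation w.h.p. means with probability tending to one uniformly over $\mathcal P$, and $n$ is assumed large. Each estimation step is analysed conditionally on the earlier ones. We use the standard bound $\|m-\hat m\|_\infty\lesssim\delta_n$ w.h.p. (cf.\ \cite{Stone}).

\subsection{Proof of Theorem \ref{thm:upper}(i)}

We need two lemmas.

\begin{lemma}\label{lem:mu}
Condition on $\hat m$ and, if $s>d/4$, on the covariates used for the $\hat m_k$. Then w.h.p.
\[
\E|\hat\mu_i(w)-\mu_i(w)|^2\lesssim\gamma_n^2\|w\|_\infty^2
\]
for $i=1,2,3$ and every bounded function $w$.
\end{lemma}

\begin{proof}
The case $i=1$ is immediate. Let $i\geq2$, $\|w\|_\infty\leq1$ and $v=1/(nh^d)$. The $\hat e_k$ are independent, their biases $u_k=\E\hat e_k-e$ are $O(h^s)$, and
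\[
|\Cov(\hat e_k(x),\hat e_k(y))|\lesssim v\,\mathbf 1(x,y\text{ lie in the same cube})+1/n .
\]
For projection estimators this is a direct computation. For least squares it holds when all rescaled Gram matrices have eigenvalues of order $nh^d$. This is the case w.h.p., because $nh^d\asymp\ell^2$.

The biases of $\hat\mu_2$ and $\hat\mu_3$ are
\[
-\int wu_1u_2\pi\qquad\text{and}\qquad-\int w[e(u_1u_2+u_1u_3+u_2u_3)+2u_1u_2u_3]\pi .
\]
They are $O(h^{2s})$ and $O(\delta_nh^{2s})$, respectively.

By the covariance bound, the integral of a product of $k\leq i$ distinct factors $\hat e$ against a bounded function has variance $\lesssim h^d(v+v^k)+1/n\lesssim(1+v)^{i-1}/n$. Replacing this integral by an empirical mean adds $O((1+v)^k/n)$. This is done for $k=i$ only when $v\lesssim1$. Thus the variance of $\hat\mu_i(w)$ is $O((1+v)^{i-1}/n)$.

If $s>d/4$, then $v\lesssim1$ and $h^{2s}=o(n^{-1/2})$. If $s\leq d/4$, then $v^{i-1}\asymp n\gamma_n^2$, $h_2^{2s}\asymp\gamma_n$ and $\delta_nh_3^{2s}\asymp\gamma_n^{1/2}\delta_nn^{-s/d}\lesssim\gamma_n$.
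\end{proof}

Fix $j$ and write $\lambda=\lambda_j$ and $k=k_j$. Define
\[
\bar c_l=-\sum_{i=1}^lc_{l-i}\frac{(-e)^i}{i!},\qquad N=\lceil1/\zeta\rceil+d+1 .
\]

\begin{lemma}\label{lem:c}
For $1\leq l\leq k$ we have $\|c_l\|_\infty\lesssim\lambda^l$ w.h.p., and
\[
\sup_{\|w\|_{C^N}\leq1}\Big|\int w(c_l-\bar c_l)\pi\Big|=O_P(\gamma_n).
\]
\end{lemma}

\begin{proof}
We argue by induction on $l$, so that $\|\bar c_l\|_\infty\lesssim\lambda^l$. Let $\Pi$ be the $L^2(\pi)$ projection onto $\mathcal V$. It acts cube by cube and is bounded in the supremum norm. Write the right-hand side of \eqref{e:c} as $\int w\bar c_l\pi+\mathcal E(w)$. By Lemma \ref{lem:mu}, the linear functional $\mathcal E$ satisfies $\E|\mathcal E(w)|\lesssim\gamma_n\|w\|_\infty$.

Apply this bound to a basis of $\mathcal V$ supported on single cubes, and apply Chebyshev's inequality to the Gram matrices. There are $O(n^{d\zeta})$ cubes, so for some $C=C(d)$
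\begin{gather*}
\|c_l-\Pi\bar c_l\|_\infty=O_P(n^{C\zeta}\gamma_n),\\
\sup_{w\in\mathcal V,\ \|w\|_\infty\leq1}|(P_n-P)(wc_l)|=O_P(n^{C\zeta-1/2})\|c_l\|_\infty .
\end{gather*}
We have $\lambda^l\geq\gamma_n^{k/r_j}$ and $k<r_j$. For small $\zeta$ the first bound therefore gives $\|c_l\|_\infty\lesssim\lambda^l$, and the second is then $o_P(n^{-1/2})$.

If $\|w\|_{C^N}\leq1$, then $\|w-\Pi w\|_\infty\lesssim1/n$. It remains to bound $\mathcal E(\Pi w)$ uniformly. Extend $w$ to a periodic function on a larger cube and expand it in the Fourier basis $(\phi_i)_{i\in\mathbb Z^d}$. The coefficients are $O((1+|i|)^{-N})$, whence
\[
\E\sup_w|\mathcal E(\Pi w)|\lesssim\sum_i(1+|i|)^{-N}\E|\mathcal E(\Pi\phi_i)|\lesssim\gamma_n.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}(i).}
We first show that, for each fixed $C_1$,
\begin{equation}\label{e:local}
\sup_{p\in T}\ \sup_{|b-\beta(p)|\leq C_1\lambda}|\hat M_j(b)-M_j(b)|=O_P(\rho_j).
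\end{equation}
For $j=0$, each term in \eqref{e:M} is the bounded function $\bar Xc_l(X)/\lambda^l$ times a function of $\Xt b-R$ with uniformly bounded variation. Such classes have polynomial uniform covering numbers \cite{NP}. For $j=1$, the terms are uniformly Lipschitz in $b$ and have bounded second moments for bounded $b$. By the maximal inequality \cite[Theorem 2.14.1]{VW}, $\hat M_j$ is within $O_P(n^{-1/2})$ of its conditional mean. This holds uniformly over all $b$ if $j=0$, and over bounded sets if $j=1$.

Let $G_x(t)=\E[J_j(t-\varepsilon)|X=x]$, and let $\tilde G_x$ be its convolution with $K(\cdot/\lambda)/\lambda$. By (A3), both functions are bounded in $C^{r_j}$ near $\xt\beta(T)$, and they differ there by $O(\lambda^{r_j})$. Taylor's formula and Lemma \ref{lem:c} give, at $t=\xt b$,
\begin{equation}\label{e:taylor}
\sum_{l=0}^kc_l(x)\tilde G_x^{(l)}(t-e(x))=G_x(t)+\sum_{l=1}^k\tilde G_x^{(l)}(t)[c_l(x)-\bar c_l(x)]+O(\lambda^{r_j}).
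\end{equation}
The left-hand side is the mean of the sum in \eqref{e:M} given $X=x$. A change of variables gives
\[
\tilde G_x^{(l)}(\xt b)=\frac1\lambda\int K\Big(\xt\frac{b-\beta(u)}\lambda\Big)F_x^{(l-j)}(\xt\beta(u))\,\xt\beta'(u)\,du .
\]
Only $|u-p|\lesssim\lambda$ contributes, and there $(b-\beta(u))/\lambda$ is bounded. The factor $F_x^{(l-j)}(\xt\beta(u))$ equals $u$ if $l=j$. Otherwise it is a polynomial in $1/\xt\beta'(u)$ and $\xt\beta^{(i)}(u)$, $i\leq l-j<r$. Hence $x\mapsto\bar x\tilde G_x^{(l)}(\xt b)$ is bounded in $C^N$. Multiplying \eqref{e:taylor} by $\bar x\pi(x)$, integrating and using Lemma \ref{lem:c}, we obtain \eqref{e:local}.

Since $F_x$ is Lipschitz on $\R$, for $j=0$ we have $\|\tilde G_x^{(l)}\|_\infty\lesssim\lambda^{1-l}$ when $l\geq1$. Thus $\sup_b|\hat M_0(b)-M_0(b)|\lesssim\lambda_0$ w.h.p. Moreover, $M_0(\beta(p))=p\E\bar X$, and for $u=b-\beta(p)$ conditions (A1) and (A3) yield
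\[
u^\top[M_0(b)-p\E\bar X]=\E\{\Xt u\,[F_X(\Xt b)-p]\}\gtrsim|u|\min(|u|,1).
\]
It follows that $\sup_T|\hat\beta-\beta|\lesssim\lambda_0$ w.h.p. Now \eqref{e:local} applies at both $\hat\beta(p)$ and $\beta(p)$, and the same inequality gives $\sup_T|\hat\beta-\beta|=O_P(\rho_0)$.

For $j=1$, the function $pt-G_x(t)$ equals $\xt\Gamma(p)$ at $t=\xt\beta(p)$. Its derivative is Lipschitz and vanishes at that point. Therefore
\[
\Gamma(p)=pb-(\E\bar X\Xt)^{-1}M_1(b)+O(|b-\beta(p)|^2).
\]
As $\lambda_0\leq\lambda_1$ and $\rho_0^2\lesssim\rho_1$, \eqref{e:local} gives $\sup_T|\hat\Gamma-\Gamma|=O_P(\rho_1)$.

The criterion \eqref{e:RC} is thus $O_P(1)$ at $b=\beta$. Hence $u=\hat\beta^{RC}-\beta$ satisfies
\[
\sup_T|u|=O_P(\rho_0),\qquad\sup_{p\in T}\Big|\int_\eta^pu\Big|=O_P(\rho_1).
\]
The first bound and \eqref{e:qZ} give the claim for $qZ$. The error of the corresponding measure is
\[
-\int_{2\eta}^{1-2\eta}[1-qZ(p;Q_x)]\,\xt\big[u(\tfrac p2)-u(\tfrac{1+p}2)\big]\,dp+O_P(\rho_0^2).
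\]
The first factor is Lipschitz in $p$, so integration by parts bounds this by $O_P(\rho_1)$. The proof for $qD$ is the same.\qed

\subsection{Proof of Theorem \ref{thm:upper}(ii)}

Write $\osc_Bf=\sup_Bf-\inf_Bf$. The first lemma finds two cubes on which a function differs by an almost constant amount.

\begin{lemma}\label{lem:shift}
Let $\|f\|_{C^s}\lesssim1$ on a closed cube $B$ of side $H\leq1$, and let
\[
0<t\leq\min\{\tfrac12\osc_Bf,\ (H/2)^s\}.
\]
There are a cube $D$ of side $Ht^{1/s}$ and a vector $v$ such that $D$ and $D+v$ lie in $B$ and
\[
\sup_{x\in D}|f(x+v)-f(x)-t|\lesssim tH^{\min(s,1)} .
\]
\end{lemma}

\begin{proof}
Among the pairs $y,y+v\in B$ with $f(y+v)-f(y)=t$, choose one with the smallest $\|v\|_\infty$. On one half of a segment joining a minimiser of $f$ to a maximiser, $f$ increases by at least $t$. By the intermediate value theorem, $\|v\|_\infty\leq H/2$. The box $B\cap(B-v)$ therefore contains a cube $D'\ni y$ of side $t^{1/s}$.

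On $D'$ the function $u(x)=f(x+v)-f(x)$ satisfies $|u|\leq t$, since otherwise the intermediate value theorem would give a shorter pair. Rescale $D'$ to the unit cube. Then $u/t$ is bounded and has bounded highest H\"older seminorm, so it is bounded in $C^s$, and hence in $C^{\min(s,1)}$. Since $u(y)=t$, any cube $D\subset D'$ of side $Ht^{1/s}$ containing $y$ has the required property.
\end{proof}

Put $\Delta_t^2f(p)=f(p+t)-2f(p)+f(p-t)$. We use two classical facts about a continuous function $f$ on a compact interval and its chord $f_0$ (see \cite{DL}).
\begin{itemize}
\item Whitney's inequality: $\|f-f_0\|_\infty\lesssim\sup|\Delta_t^2f|$, the supremum being over triples of points in the interval.
\item A consequence of Marchaud's inequality: if $0<\alpha<1$ and $|\Delta^2_tf|\leq Mt^\alpha$ for all such triples, then $f-f_0$ is $\alpha$-H\"older with constant $C_\alpha M$.
\end{itemize}

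Consider one round, and assume $\sup_{T''}|\beta^\circ-\beta|\leq A$. For small $\zeta$, all the bounds $A$ are at most a fixed negative power of $n$. Slabs form a Vapnik--Chervonenkis class, so w.h.p.
\[
|P_n(S)-P(S)|\lesssim\sqrt{\ell P_n(S)/n}+\ell/n
\]
for all slabs \cite[Theorem 5.1]{BBL}. Thus w.h.p. the true law satisfies the constraints of Step 1 with half of each tolerance. This slack allows a measurable choice from a countable dense set. For any choice,
\begin{equation}\label{e:close}
|P(S)-\tilde P(S)|\lesssim\ell\sqrt{P(S)/n}+\ell^2/n\qquad\text{for all slabs }S.
\end{equation}
Set $W=\osc_B(\tilde m-m)$. The other constraints give, w.h.p.,
\begin{equation}\label{e:apriori}
W\lesssim\ell\delta_n,\qquad\sup_B|\tilde m-m|\leq W+2\nu,\qquad\sup_{T''}|\tilde\beta-\beta|\leq3A .
\end{equation}

Let $g=\bar x_0^\top\beta$ and $\tilde g=\bar x_0^\top\tilde\beta$. Extend a function $f$ from $T_0$ to $\R$ continuously by constants, and define
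\[
\chi(p)=e^{-\ell^2\dist(p,T')},\qquad\omega(f;w)=\sup_{p\in\R,\ 0\leq t\leq w}\chi(p)|\Delta_t^2f(p)| .
\]
The weight $\chi$ changes by a bounded factor over distances up to $\ell^{-2}$. For an integer $k\geq1$ we have $\Delta^2_{kt}f(p)=\sum_{|i|<k}(k-|i|)\Delta_t^2f(p+it)$, and hence
\begin{equation}\label{e:doubling}
\omega(f;kw)\lesssim k^2\omega(f;w)\qquad\text{if }kw\leq\ell^{-2}.
\end{equation}
For a fixed vector $u$, the probability that $|\bar x_0^\top u|<H^{1/2}|u|$ is $O(H^{1/2})$. Apply this to the vectors $\Delta_t^2\beta(p)$ attaining $\omega(\beta;w)$ for $O(\ell)$ dyadic values of $w$. By \eqref{e:doubling}, w.h.p.
\begin{equation}\label{e:anchor}
\omega(\beta;w)\lesssim H^{-1/2}\omega(g;w)\qquad\text{for }1/n\leq w\leq\ell^{-2}.
\end{equation}

The next lemma is the main step. It does not claim that $W$ is small. It shows that the quantile function is nearly linear at the scale $W$, whatever this scale is.

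\begin{lemma}\label{lem:key}
If \eqref{e:close}, \eqref{e:apriori} and \eqref{e:anchor} hold, then
\[
\omega(g;W)\lesssim H^{3/4}A+H^{-d-1/2}b_n .
\]
\end{lemma}

\begin{proof}
We may assume $\omega(g;W)\geq H^{-d}b_n$. Since $g$ is Lipschitz, this implies $W\geq\nu$ and $\sup_B|\tilde m-m|\leq3W$.

\emph{Choice of a scale.} Let $\alpha=\zeta/4$ and let $c_*>0$ be a small constant. Maximise $\chi(p)|\Delta^2_wg^*(p)|/w^\alpha$ over $g^*\in\{g,\tilde g\}$, $p\in\R$ and $0<w\leq c_*W$. Fix a maximiser and put $a=|\Delta_w^2g^*(p)|$.

By \eqref{e:doubling} the maximum is $\gtrsim n^{-1/2}$, while $a\lesssim w$. Hence $w\geq1/n$ and $\chi(p)\geq1/n$, so $\dist(p,T')\leq1/\ell$. Maximality and \eqref{e:doubling} give
\begin{equation}\label{e:top}
\omega(g;W)\lesssim\chi(p)n^\alpha a .
\end{equation}
Together with \eqref{e:anchor}, they also give, for $|p'-p|\leq\ell^{-2}$ and $t\lesssim W$,
\begin{equation}\label{e:second}
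|\Delta_t^2g(p')|+|\Delta^2_t\tilde g(p')|\lesssim a(t/w)^\alpha,\qquad|\Delta^2_t\beta(p')|\lesssim H^{-1/2}n^\alpha a .
\end{equation}

\emph{Removal of the dependence on $x$.} Let $I\subset T''$ be the interval of radius $C_1(W+A)$ around $p$, with $C_1$ large. Let $\theta$ be the slope of the chord of $\beta$ on $I$. Then
\[
|\beta(u)-\beta(p)-(u-p)\theta|\lesssim A+H^{-1/2}n^\alpha a,\qquad u\in I .
\]
This follows from Whitney's inequality if $A\leq W$ and from the Lipschitz property if $A>W$. By \eqref{e:apriori}, it also holds with $\tilde\beta(u)$ in place of $\beta(u)$.

The affine function $\sigma(x)=\xt\theta/\bar x_0^\top\theta$ is $1+O(H)$ on $B$. The vector $\bar x-\sigma(x)\bar x_0$ is orthogonal to $\theta$ and has length $O(H)$. Put $\mu(x)=(\bar x-\sigma(x)\bar x_0)^\top\beta(p)$. Since $H^{1/2}n^\alpha\to0$, we obtain, for $x\in B$ and $u\in I$,
\[
\xt\beta(u)\approx\mu(x)+\sigma(x)g(u),\qquad\xt\tilde\beta(u)\approx\mu(x)+\sigma(x)\tilde g(u).
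\]
Here and below $\approx$ denotes equality up to $O(HA)+o(a)$, uniformly. The rest of the argument, up to \eqref{e:a}, is symmetric in the two laws, so we may assume $g^*=g$.

Let $F,\tilde F$ be the inverses of $g,\tilde g$, let $y_0=g(p)$, and set
\[
V=\frac{Z-m(X)-\mu(X)}{\sigma(X)},\qquad f=\frac{\tilde m-m}\sigma .
\]
For $|y-y_0|\lesssim W$, the cdf of $V|X=x$ at $y$ is $\approx F(y)$ under $P$ and $\approx\tilde F(y-f(x))$ under $\tilde P$. Indeed, the quantile orders involved lie in $I$, and $F,\tilde F$ are Lipschitz.

\emph{Two intervals of unequal probability.} Put
\[
t=\min\{g(p+w)-g(p),\ g(p)-g(p-w)\}\asymp w,
\]
and let $N(y)=F(y+t)-F(y)$ and $\tilde N(y)=\tilde F(y+t)-\tilde F(y)$. The two increments in the definition of $t$ differ by $a$, and the slope of $F$ is bounded below. Hence
\begin{equation}\label{e:gap}
|N(y_0)-N(y_0-t)|\gtrsim a .
\end{equation}
By \eqref{e:second} and Marchaud's inequality, on a subinterval of $I$ of length $O(W)$ we have $g=g_0+g_1$. Here $g_0$ is affine with slope at least $1/L$, and $g_1$ is $\alpha$-H\"older with constant $O(aw^{-\alpha})$. Then $F(y)=g_0^{-1}(y-g_1(F(y)))$ is also an affine function plus such a H\"older function. The same holds for $\tilde F$. The affine parts contribute constants to $N$ and $\tilde N$. Thus, for $y,y'$ within $O(W)$ of $y_0$,
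\begin{equation}\label{e:N}
|N(y)-N(y')|+|\tilde N(y)-\tilde N(y')|\lesssim a(|y-y'|/w)^\alpha .
\end{equation}

\emph{Comparison of two slabs.} We have $\osc_Bf\geq W/2$. Lemma \ref{lem:shift} applies to $f$ and $t$ when $c_*$ and $\zeta$ are small. It gives cubes $D$ and $D+v$ of side $h=Ht^{1/s}$. Consider the sets
\[
S_-=\{X\in D,\ y_0-t<V\leq y_0\},\qquad S_+=\{X\in D+v,\ y_0<V\leq y_0+t\},
\]
with $m$ replaced in $V$ by its Taylor polynomial on the respective cube. They are slabs. The replacement shifts $V$ by $O(tH^s)$, which changes $N$ and $\tilde N$ by $o(a)$ in view of \eqref{e:N}. Therefore
\begin{align*}
P(S_-|X\in D)&\approx N(y_0-t),&\tilde P(S_-|X\in D)&\approx h^{-d}\!\int_D\tilde N(y_0-t-f(x))\,dx,\\
P(S_+|X\in D+v)&\approx N(y_0),&\tilde P(S_+|X\in D+v)&\approx h^{-d}\!\int_D\tilde N(y_0-f(x+v))\,dx .
\end{align*}
In the integrals the Lipschitz density $\tilde\pi$ was replaced by a constant. This costs $O(hn^\alpha a)=o(a)$, because the integrands oscillate by $O(n^\alpha a)$.

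By Lemma \ref{lem:shift} and \eqref{e:N}, the two integrals differ by $o(a)$. So the two conditional probabilities are almost equal under $\tilde P$, whereas by \eqref{e:gap} they differ under $P$.

Apply \eqref{e:close} to $S_\pm$, which have probability $O(th^d)$ under both laws, and to $D\times\R$ and $(D+v)\times\R$. The conditional probabilities under $P$ and $\tilde P$ then differ by $O(\ell\sqrt{t/(nh^d)}+\ell^2/(nh^d))$. Absorbing the terms $o(a)$, we get
\begin{equation}\label{e:a}
a\lesssim HA+\ell^2H^{-d}\Big(\sqrt{w^{1-d/s}/n}+w^{-d/s}/n\Big).
\end{equation}

Let $w_n=b_n^{1/r}$, so that $w_n^{-d/s}/n=w_n^{2r-1}$. If $w\geq w_n$, the bracket in \eqref{e:a} is at most $2b_n$, since $s\leq d$ and $r\geq1$. If $w<w_n$, then $a\lesssim w^r\leq b_n$ by (A3), since $r\leq2$. In both cases \eqref{e:top} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}(ii).}
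Let $\E_B$ be the expectation given $X\in B$, and let $\Pi$ be the corresponding projection onto the polynomials of Step 2. Their space has fixed dimension, and $B$ contains of order $nH^d$ observations. Hence w.h.p.
\[
\check e:=\check m-m=(\tilde m-m)-\Pi(\tilde m-m)+O(\nu)\qquad\text{uniformly on }B .
\]
The projection preserves constants, so $\sup_B|\check e|\lesssim W+\nu$. If $\theta$ is the slope of any chord of $\beta$ in $T_0$, then $1/\xt\theta$ is within $O(1/n)$ of a polynomial of Step 2 on $B$. Therefore
\begin{equation}\label{e:orth}
\E_B[\check e(X)/\Xt\theta]=O(\nu).
\end{equation}

The events defining $\hat g(p)$ are half-spaces in the variables $(X,Z-\check m(X))$. By the Vapnik--Chervonenkis inequality, w.h.p. the error $y=\hat g(p)-g(p)$ satisfies, for all $p\in T'$,
\begin{equation}\label{e:eq}
\E_BF_X\big(\Xt\beta(p)+y+\check e(X)\big)=p+O(\nu+HA).
\end{equation}
By monotonicity and (A3), $|y|\lesssim W':=W+\nu+HA$.

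For $x\in B$, \eqref{e:anchor} gives $\omega(\xt\beta;W')\lesssim\omega(g;W')+H\omega(\beta;W')\lesssim\omega(g;W')$. Apply Whitney's inequality on an interval around $p$ whose length is a large multiple of $W'$, and let $\theta$ be the slope of the chord. After inversion we obtain
\[
F_x(\xt\beta(p)+z)=p+z/\xt\theta+O(\omega(g;W')),\qquad|z|\lesssim W' .
\]
Substituting this into \eqref{e:eq} and using \eqref{e:orth}, we find
\[
|y|\lesssim\omega(g;W')+\nu+HA\lesssim\omega(g;W)+\nu+HA .
\]
The last inequality follows from \eqref{e:doubling} if $W\geq\nu+HA$, and from the Lipschitz property otherwise.

By Lemma \ref{lem:key}, $|y|=o(A')$ uniformly on $T'$, with $A'$ as in \eqref{e:A}. The matrix formed by the $d+1$ vectors $\bar x_0$ has a bounded inverse. Hence the output of the round has error at most $A'$ w.h.p.

The initial bound $A=\ell\delta_n$ holds w.h.p. by the proof of part (i), since $\rho_0\lesssim\delta_n$. After $\lceil1/\zeta\rceil$ rounds, \eqref{e:A} gives the error $O(H^{-d-1}b_n)$, and $b_n=n^{-\kappa_0}$. Passing to the closest noncrossing function at most doubles the error, up to $1/n$. The bound for the curves follows from \eqref{e:qZ} and its analogue for $qD$.\qed

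\subsection{Proof of Theorem \ref{thm:lower}}

For each term in $\kappa_j$ we construct two priors which put mass $1-o(1)$ on $\mathcal P_0$. On each prior $I_j$ is constant, and the two laws of the sample have total variation distance $o(1)$. By Le Cam's method, every estimator then errs by at least half the difference of the two values, with probability at least $1/2-o(1)$ under some law in $\mathcal P_0$.

We begin with the third term. Let $\varphi$ and $\Phi$ be the standard normal density and cdf, and put
\begin{gather*}
w=n^{-s/(d+s\min(2,2r-1))}\ell^{-C_0},\qquad\tau=w\ell^2,\qquad b=w^{r-1}\ell^{-2},\\
h=1/\lceil(w\ell^4)^{-1/s}\rceil,\qquad n_0=2nh^d .
\end{gather*}
For a large constant $C_0$ we have
\begin{equation}\label{e:small}
n_0\tau^2\leq1,\qquad n_0b^2\tau\leq\ell^{-2}.
\end{equation}
Let $\Lambda(y)=\exp(-y^2/(2\tau^2))$ and $\Psi(y)=\Lambda(y)\sin(y/w)$. For a bounded number $z_0$, chosen later, define the error distributions
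\[
F_\pm(z)=\Phi(z)\pm bw^2\Psi'(z-z_0).
\]
Their densities are $\varphi(z)\pm bu(z-z_0,(z-z_0)/w)$, where
\[
u(y,\vartheta)=[w^2\Lambda''(y)-\Lambda(y)]\sin\vartheta+2w\Lambda'(y)\cos\vartheta .
\]
These densities are $\varphi\,(1+O(b))$ and have mean zero, and $\|F_\pm-\Phi\|_{C^r}\lesssim\ell^{-2}$. Thus $\beta_0=F_\pm^{-1}$ satisfies (A2) and (A3) for large $L$.

Let $\psi\geq0$ be a smooth function supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi(\cdot-k)=1$, and put $\psi_k(x)=\psi(x/h-k)$. Under both priors
\[
m=\sum_k\xi_k\psi_k,\qquad\xi_k\text{ independent }N(0,\tau^2).
\]
With probability tending to one, $\|m\|_{C^s}\lesssim\tau\ell h^{-s}\lesssim1/\ell$. Let $\mathbb P_\pm$ be the resulting laws of the sample.

The oscillation in $F_\pm$ may be detectable from the sample, so we do not compare $\mathbb P_\pm$ with a normal model. We show directly that its sign is not detectable. The proof combines a percolation argument, in the spirit of \cite{AB,PW}, with a complex translation, in the spirit of \cite{MS}.

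\begin{lemma}\label{lem:tv}
The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero.
\end{lemma}

\begin{proof}
Call the cubes of the grid $h\mathbb Z^d$ \emph{cells}. There are at most $n$ of them. On a cell, $m$ depends only on the coefficients at its vertices. Condition on the covariates. With probability tending to one, each cell contains at most $n_0$ observations.

\emph{Reduction to small clusters.} Given $m$, let $f_D^\pm$ and $f_D^0$ be the joint densities of the responses in a cell $D$ when the errors have cdf $F_\pm$ and $\Phi$. With $p_0=3^{-d}e^{-2}$, write
\[
f_D^\pm=(1-p_0)f_D^0+p_0g_D^\pm,\qquad g_D^\pm=f_D^0+(f_D^\pm-f_D^0)/p_0 .
\]
The function $g_D^\pm$ has integral one and is at least $-f_D^0/p_0$. It is negative only where $f^\pm_D/f_D^0<1-p_0$.

Under $f_D^0$, the logarithm of this ratio is a sum of independent terms bounded by $O(b)=O(\ell^{-2})$. Its mean and variance are $O(n_0b^2\tau)=O(\ell^{-2})$. Bernstein's inequality gives $\|g_D^\pm\|_1\leq1+O(e^{-c\ell^2})$. Hence every product of such factors over distinct cells has $L^1$ norm at most $2$.

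Declare each cell \emph{active} with probability $p_0$, independently of everything else. Then $\mathbb P_\pm$ is the average, over $m$ and the active set, of the product of $g_D^\pm$ over the active cells and $f_D^0$ over the others. A \emph{cluster} is a connected component of the active set, two cells being adjacent if they share a vertex. At most $(3^de)^k$ connected sets of $k$ cells contain a given cell. Hence, with probability at least $1-1/n$, every cluster has at most $k_n=\lceil2\ell\rceil$ cells.

Fix such an active set and change the sign on one cluster at a time. It suffices to show that each change has $L^1$ norm $o(1/n)$.

\emph{One cluster.} Let $\mathcal N$ be the set of its vertices, so that $|\mathcal N|\leq2^dk_n$. Let $t$ be the mean of the $\xi_k$ over $k\in\mathcal N$. Condition on the differences $\xi_k-t$, $k\in\mathcal N$, and on all other coefficients. Then $t\sim N(0,\tau^2/|\mathcal N|)$ and
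\[
m=m_0+t\psi_{\mathcal N},\qquad\psi_{\mathcal N}=\sum_{k\in\mathcal N}\psi_k\in[0,1],
\]
where $m_0$ is fixed and $\psi_{\mathcal N}=1$ on the cluster. Subtract $m_0(X_i)$ from the responses. The cells with no vertex in $\mathcal N$ contribute a common factor, independent of $t$, of norm at most $2$. At most $3^dk_n$ cells remain, and those outside the cluster are inactive.

An observation $z_i$ in the cluster enters $f_D^\pm$ through the factor
\begin{equation}\label{e:factor}
\varphi(z_i-t)+b\,u\big(z_i-z_0-t,\ (z_i-z_0)/w-\vartheta\big).
\end{equation}
Here $\vartheta=t/w$ for the sign $+$, and $\vartheta$ is shifted by half a period for the sign $-$. Treat $\vartheta$ as a free real variable. Let $\mathcal H(z,t,\vartheta)$ be the product of the density of $t$ and the factors of the remaining cells. It is a trigonometric polynomial $\sum_k\mathcal H_k(z,t)e^{\mathrm ik\vartheta}$, whose coefficients are entire in $t$ and decay rapidly in horizontal strips. The change of sign alters the mixture by
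\begin{equation}\label{e:odd}
2\sum_{k\text{ odd}}\int_\R\mathcal H_k(z,t)e^{\mathrm ikt/w}\,dt .
\end{equation}

We claim that, for $y=\pm\tau$,
\begin{equation}\label{e:strip}
\sup_\vartheta\iint|\mathcal H(z,t+\mathrm iy,\vartheta)|\,dz\,dt\leq n^{C}.
\end{equation}
The density of $t$ contributes $e^{|\mathcal N|/2}$. A normal factor of one observation has $L^1$ norm at most $e^{\tau^2/2}$. In the variable $z=z_i-t$, the factor \eqref{e:factor} becomes
\[
\varphi(z)e^{\mathrm izy+\tau^2/2}[1+b\upsilon(z)],\qquad
\upsilon(z)=e^{-\mathrm izy-\tau^2/2}\,\frac{u(z-z_0-\mathrm iy,\ z/w+\vartheta')}{\varphi(z)},
\]
with $\vartheta'$ real. The numerator is $O(\exp(-(z-z_0)^2/(4\tau^2)))$, so $\int\varphi|\upsilon|^2\lesssim\tau$. The integral $\int\varphi\upsilon$ is a sum of Fourier transforms of a quadratic polynomial times a Gaussian function of width $\tau$, at the frequencies $\pm1/w+O(1/\tau)$. Since $\tau/w=\ell^2$, it is $O(e^{-c\ell^4})$. By the Cauchy--Schwarz inequality,
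\[
\int\varphi|1+b\upsilon|\leq\Big(\int\varphi|1+b\upsilon|^2\Big)^{1/2}\leq1+O(b^2\tau+e^{-c\ell^4}).
\]
By \eqref{e:small}, the factor of each cell therefore has bounded $L^1$ norm. There are $O(\ell)$ cells, which proves \eqref{e:strip}.

In the $k$th term of \eqref{e:odd}, move the contour to $\operatorname{Im}t=\tau\operatorname{sign}k$. By \eqref{e:strip}, the $L^1$ norm of \eqref{e:odd} is at most $2n^C\sum_{k\neq0}e^{-|k|\ell^2}=o(1/n)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
\emph{The third term, $j=0$.} Take $z_0=\Phi^{-1}(p/2)$. Then $F_\pm(z_0)=p/2\pm bw$, so the two quantiles of order $p/2$ differ by an amount of order $bw$. The quantiles of orders $(1+p)/2$ and $1-p/2$ differ by less than any power of $n$. The two values of $I_0$ therefore differ by $\gtrsim bw=w^r\ell^{-2}$.

\emph{The third term, $j=1$.} Let $z_1=\Phi^{-1}(\eta)$, $z_2=\Phi^{-1}(\frac12-\eta)$ and $z_0=z_1-w$. On $T_0$ we have $|F_\pm^{-1}-\Phi^{-1}|\lesssim bw$, and the quantiles of orders above $1/2$ change negligibly. Replacing $\Phi$ by $F_\pm$ thus changes $I_1$ by
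\[
-\int_\eta^{1/2-\eta}k(v)[F_\pm^{-1}(v)-\Phi^{-1}(v)]\,dv+O(b^2w^2),
\]
where $k$ is a fixed smooth positive function. Let $\bar k$ be a primitive of $k\mathbf 1_{[\eta,1/2-\eta]}$. By Fubini's theorem, the main term equals
\begin{align*}
\int[\bar k(F_\pm(z))-\bar k(\Phi(z))]\,dz
&=\pm bw^2\int_{z_1}^{z_2}k(\Phi(z))\Psi'(z-z_0)\,dz+O(b^2w^2)\\
&=\mp bw^2k(\eta)\Psi(w)+O(bw^2\tau+b^2w^2).
\end{align*}
In the first line, the corners of $\bar k$ cause an error $O(bw)$ on a set of length $O(bw)$. The second line is an integration by parts. As $\Psi(w)\to\sin1$ and $b\to0$, the two values of $I_1$ differ by $\gtrsim bw^2=w^{r+1}\ell^{-2}$. In both cases Lemma \ref{lem:tv} gives the required bound.

\emph{The second term.} We use the idea behind the lower bounds for variance estimation \cite{WBCL,Shen}. Take $h=n^{-2/(4s+d)}$, $\tau=h^s/\ell$ and $\phi_k=\psi_k/(\sum_l\psi_l^2)^{1/2}$. Under the first prior, $m=0$ and the errors are $N(0,1+\tau^2)$. Under the second, the errors are $N(0,1)$ and $m=\sum_k\xi_k\phi_k$, with independent $\xi_k\sim N(0,\tau^2)$. Then $\|m\|_{C^s}=O_P(\ell^{-1/2})$.

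Given the covariates, the responses are centred and jointly normal under both priors, with the same variances. The covariance matrices differ by $O(\tau^2)$ in the entries with $i\neq i'$ and $\|X_i-X_{i'}\|_\infty\leq2h$, and they agree elsewhere. The squared Frobenius norm of their difference has expectation $O(\tau^4n^2h^d)=O(\ell^{-4})$. When it is small, this squared norm bounds the Kullback--Leibler divergence up to a constant. Hence the total variation distance tends to zero. Both $I_0$ and $I_1$ have a positive derivative with respect to the variance of normal errors, so their values differ by $\gtrsim\tau^2=n^{-4s/(4s+d)}\ell^{-2}$.

\emph{The first term.} Take $m=0$ and normal errors with variances $1$ and $1+n^{-1/2}/\ell$. The divergence between the two samples is $O(\ell^{-2})$, and the values of $I_j$ differ by $\gtrsim n^{-1/2}/\ell$.\qed

\end{document}
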